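# Quasimonotone Generators of Semiflows: Kōmura's Theorem up to Time Change in Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study semiflows on a closed convex subset of $\mathbb R^m$ for which the Fréchet distance of any two orbits is at most the distance of their initial points. No regularity is assumed beyond continuity of each orbit. We prove that every orbit is locally rectifiable apart from at most $m$ instants, and that the semiflow is generated, up to time change, by an outer semicontinuous quasimonotone operator, its limiting normal operator. All such semiflows are then classified by finite sequences of quasimonotone direction fields. Rectifiability fails in infinite-dimensional Hilbert space.

**Keywords** Quasimonotone operator · Normal operator · Nonlinear semigroup · Fréchet distance · Rectifiability

**Mathematics Subject Classification (2020)** 47H20 · 47H05 · 49J52 · 34A60 · 26B25

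## 1 Introduction

Monotone operators admit an exact description in terms of dynamics. By the theorem of Kōmura [12], completed by Crandall and Pazy [6], contraction semigroups on closed convex subsets of a Hilbert space correspond one-to-one to maximal monotone operators, see [5]. The difficult half of this theorem starts from a purely metric assumption and produces derivatives of the orbits and a generator.

In quasiconvex analysis, monotonicity gives way to quasimonotonicity and the subdifferential to a normal operator [4]. Aussel and Pištěk [3] obtained a local, outer semicontinuous and quasimonotone normal operator as the polar of an inner semicontinuous *limiting sublevel set*. Recently, De Pascale and Pegon [10] proved the quasiconvex counterpart of Rockafellar's integration theorem. Much is also known about descent curves of quasiconvex functions. Bounded ones have finite length [7, 13, 14], and existence, uniqueness and stability are studied in [8, 9, 13]. For smooth vector fields, the comparison of orbits after a change of time is classical in stability theory [11]. These works start from a given function, operator or self-contracted curve. To our knowledge, they leave open which dynamical systems have a quasimonotone generator.

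We give here a counterpart of Kōmura's theorem on closed convex subsets of $\mathbb R^m$. A cone-valued operator prescribes directions but no speed, so the metric assumption has to ignore parametrization. We require that any two orbits can be traversed, each at its own pace, while their distance exceeds the initial one by arbitrarily little. Such a semiflow is called *path-nonexpansive*. Our main result, Theorem 2, states that its orbits are locally rectifiable apart from at most $m$ instants. Moreover, they solve a differential inclusion governed by an outer semicontinuous quasimonotone operator, which is maximal away from the rest points and determines the semiflow up to time change. Theorem 3 and Corollary 1 turn this into a complete classification. Besides contraction semigroups, the class contains the descent flows of continuous quasiconvex functions whose local minima are global. For these the generator is exactly the operator of [3].

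A basic tool for contraction semigroups is the comparison of an orbit with its own time shift, which bounds later increments by earlier ones. This estimate is lost once time may be changed, and in infinite dimension the orbits may indeed be nowhere rectifiable. We use instead the distance to a short arc of another orbit as a Lyapunov function. The points near which the semiflow moves away from $x$ then play the role of a limiting sublevel set at $x$, and the generator is its polar, following the pattern of [3].

Section 2 fixes the notation and introduces path-nonexpansive semiflows. In Section 3 we construct the semiflow of a possibly discontinuous quasimonotone field. Section 4 contains the main results, namely the existence of the generator and the classification. Section 5 relates them to quasiconvex functions and to contraction semigroups.

## 2 Preliminaries

Throughout, $K\subset\mathbb R^m$ is a nonempty closed convex set. The terms *null* and *almost everywhere* (a.e.) on $K$ refer to Lebesgue measure on the affine hull of $K$. Sets called non-null need not be measurable. For $C\subset\mathbb R^m$ we write
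$$C^\circ\equiv\{u:\langle u,y\rangle\le 0,\ \forall y\in C\},\qquad \operatorname{dist}(C,x)\equiv\inf_{y\in C}\|y-x\|,$$
so that $\emptyset^\circ=\mathbb R^m$ and $\operatorname{dist}(\emptyset,x)=\infty$.

A map $N:K\rightrightarrows\mathbb R^m$ is *outer semicontinuous* if its graph is closed. It is *inner semicontinuous* if every open set meeting $N(x)$ also meets $N(x')$ for all $x'\in K$ near $x$. Passing to the limit in the defining inequality shows that $x\mapsto (S(x)-x)^\circ$ is outer semicontinuous whenever $S$ is inner semicontinuous, cf. [3, Corollary 1]. The map $N$ is *quasimonotone* if
$$\min\{\langle u,y-x\rangle,\ \langle v,x-y\rangle\}\le 0 \tag{1}$$
for all $x,y\in K$, $u\in N(x)$ and $v\in N(y)$. A point $z\in K$ is a *Minty point* of $N$ if $\langle v,z-y\rangle\le0$ for all $y\in K$ and $v\in N(y)$. A *trajectory* of a cone-valued map $N$ is a Lipschitz curve $\gamma$ in $K$, defined on $[0,\ell]$ or $[0,\ell)$, such that
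$$\|\gamma'(s)\|=1\quad\text{and}\quad-\gamma'(s)\in N(\gamma(s))\qquad\text{for a.e. } s.$$

A *time change* is a continuous nondecreasing map of $[0,\infty)$ onto itself. The *Fréchet distance* of continuous curves $\gamma,\eta:[0,\infty)\to\mathbb R^m$ is
$$\mathcal D(\gamma,\eta)\equiv\inf_{\alpha,\beta}\ \sup_{t\ge0}\|\gamma(\alpha(t))-\eta(\beta(t))\|,$$
where $\alpha,\beta$ range over all time changes. By piecewise affine approximation, homeomorphisms suffice in this infimum, and so $\mathcal D$ satisfies the triangle inequality. A curve on $[0,\ell)$ is carried to $[0,\infty)$ by an increasing homeomorphism, and a curve on $[0,\ell]$ is extended by its final value. Curves at distance zero are *equivalent*. Two consequences of the definition will be used.

- A continuous nondecreasing surjective reparametrization gives an equivalent curve. So does adding the limit point to a convergent curve on $[0,\ell)$.
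- If $\gamma$ is a compact curve $\gamma_1$ followed by $\gamma_2$, and similarly for $\eta$, then $\mathcal D(\gamma,\eta)\le\max\{\mathcal D(\gamma_1,\eta_1),\mathcal D(\gamma_2,\eta_2)\}$.

A *semiflow* on $K$ is a family of maps $\varphi_t:K\to K$, $t\ge0$, such that $\varphi_0$ is the identity, $\varphi_{t+s}=\varphi_t\circ\varphi_s$, and every *orbit* $t\mapsto\varphi_tx$ is continuous. Continuity in $x$ is not required. An *arc* is the restriction of an orbit to a compact interval. A set $\Lambda$ is *invariant* if $\varphi_t\Lambda\subset\Lambda$ for all $t$. The points with constant orbit are the *rest points*, and their set is denoted by $Z$. An orbit that is constant on a nondegenerate interval stays constant afterwards.

**Definition 1** (Path-nonexpansive semiflow) A semiflow $\varphi$ on $K$ is *path-nonexpansive* if
$$\mathcal D(\varphi_\cdot x,\varphi_\cdot y)\le\|x-y\|,\qquad\forall x,y\in K.$$
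Two semiflows on $K$ are *equivalent* if their orbits from each point are equivalent.

We say that an arc *recedes from* $x$ if its final point is strictly farther from $x$ than its initial point. A curve *never recedes from* $x$ if its distance to $x$ is nonincreasing.

**Lemma 1** *Let $\varphi$ be path-nonexpansive.*

(i) *The distance to a nonempty invariant set is nonincreasing along every orbit. In particular, orbits never recede from rest points, and $Z$ is closed.*

(ii) *The set of cluster points of an orbit as $t\to\infty$ is invariant. In particular, the limit of a convergent orbit is a rest point.*

*Proof* Every point of the orbit of $x$ has distance at most $\|x-y\|$ from the orbit of $y$. Taking $y$ in the invariant set gives the first claim. It implies $\|\varphi_tx-x\|\le2\operatorname{dist}(Z,x)$, so $Z$ is closed. If $\varphi_{t_k}x\to y$ with $t_k\to\infty$, then the distance from $\varphi_ty$ to $\{\varphi_sx:s\ge t_k\}$ tends to zero, which proves (ii). □

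## 3 Limiting Approach to Quasimonotone Fields

In this section $\dim K\ge1$. We work inside the affine hull of $K$, and thus assume that $K$ has nonempty interior. When the results are applied to a set of lower dimension, all vectors and polars are taken in its direction space.

### 3.1 Normal Operator of a Descent Field

**Definition 2** (Descent field) A *descent field* on $K$ is a quasimonotone map $F:K\to\mathbb R^m$ with $\|F(x)\|\in\{0,1\}$ for all $x$, each zero of which is a Minty point of $F$. For $x\in K$ we put
$$\begin{aligned}
S_F^<(x)&\equiv\{y\in K:\langle F(y),x-y\rangle>0\},\\
S_F(x)&\equiv\{y\in K: S_F^<(x)\cap U\text{ is non-null for every neighbourhood }U\text{ of }y\},\\
N_F(x)&\equiv(S_F(x)-x)^\circ .
\end{aligned}$$
The *essential Minty set* of $F$ is $M_F\equiv\{x\in K:S_F^<(x)\text{ is null}\}$.

No continuity is imposed on $F$. For instance, normalizing the nonzero values of any monotone map yields a descent field. The objects $S_F$, $N_F$ and $M_F$ depend only on the a.e. class of $F$. By the Lindelöf property, $S_F^<(x)\setminus S_F(x)$ is null. Hence $S_F(x)$ is non-null for $x\notin M_F$, whereas $S_F(x)=\emptyset$ and $N_F(x)=\mathbb R^m$ for $x\in M_F$.

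**Lemma 2** *Let $F$ be a descent field on $K$.*

(i) *The map $S_F$ is inner semicontinuous and $N_F$ is outer semicontinuous. The set $M_F$ is closed, convex and contains the zeros of $F$.*

(ii) *For all $x\in K$, the cone $N_F(x)$ contains $F(x)$ and $(K-x)^\circ$.*

(iii) *If $x\notin M_F$, then $x\in S_F(x)$.*

(iv) *If $x\notin M_F$, there are an open neighbourhood $U$ of $x$ disjoint from $M_F$, a unit vector $e$ and $c>0$ such that*
$$\langle u,e\rangle\ge c\|u\|,\qquad\forall x'\in U\cap K,\ \forall u\in N_F(x'). \tag{2}$$

*Proof* (i) Let an open set $U$ meet $S_F(x)$. For some $k$, the set of $y\in U\cap K$ with $\langle F(y),x-y\rangle>1/k$ is non-null. It lies in $S_F^<(x')$ whenever $\|x'-x\|<1/k$, so $U$ meets $S_F(x')$. This gives both semicontinuity statements and the closedness of $M_F$. Convexity follows from
$$S_F^<(z)\subset S_F^<(x)\cup S_F^<(y),\qquad\forall z\in[x,y]. \tag{3}$$
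If $F(z)=0$, then $S_F^<(z)=\emptyset$ by definition.

(ii) Quasimonotonicity gives $\langle F(x),y-x\rangle\le0$ for $y\in S_F^<(x)$, and $S_F(x)$ lies in the closure of this set. The second claim is due to $S_F(x)\subset K$.

(iii) The non-null set $S_F^<(x)$ contains affinely independent points $w_0,\dots,w_m$. Let $\Delta$ be the interior of their convex hull. For $z\in K$ near $x$, all $w_j$ belong to $S_F^<(z)$. Thus $F(z)\ne0$ and $\langle F(z),w_j-z\rangle\le0$ for all $j$, whence $\langle F(z),w-z\rangle<0$ for $w\in\Delta$. Apply this to $z=x+\tau(w-x)$ with $\tau>0$ small. As $x-z$ is a negative multiple of $w-z$, we get $z\in S_F^<(x)$. So $S_F^<(x)$ contains the open set $x+\tau(\Delta-x)$ for all small $\tau$.

(iv) By the previous step, $S_F(x)$ contains a closed ball with some centre $w\neq x$ and radius $2\rho>0$. Then $\langle u,x-w\rangle\ge2\rho$ for unit vectors $u\in N_F(x)$. By outer semicontinuity, $\langle u,x-w\rangle\ge\rho$ for unit vectors $u\in N_F(x')$ with $x'$ near $x$. □

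**Lemma 3** (Quasimonotonicity of $N_F$) *Inequality (1) holds for $u\in N_F(x)$ and $v\in N_F(y)$ unless both $x$ and $y$ lie in $M_F$. In particular,*
$$\langle v,z-y\rangle\le0,\qquad\forall z\in M_F,\ \forall y\in K\setminus M_F,\ \forall v\in N_F(y). \tag{4}$$

*Proof* Suppose that both terms in (1) are positive. A point $z$ of the open segment between $x$ and $y$ then lies neither in $S_F(x)$ nor in $S_F(y)$. By (3) we have $z\notin S_F(z)$, so $z\in M_F$ by Lemma 2 (iii). Since $M_F$ is closed, it contains $x$ and $y$. To obtain (4), take $x=z$ and $u=y-z$. □

The next lemma adapts a familiar argument for monotone operators [15]. For single-directional properties of quasimonotone operators see also [2].

**Lemma 4** *We have $N_F(x)=\mathbb R_+F(x)$ for all $x\in K\setminus M_F$ outside countably many Lipschitz hypersurfaces. Moreover, $F=0$ a.e. on $M_F$.*

*Proof* For $k\in\mathbb N$ and $w$ in a countable dense subset of the unit sphere, let $A_{w,k}$ consist of those $x\in K\setminus M_F$ for which $N_F(x)$ contains unit vectors $u,u'$ with $\langle u,w\rangle>1/k$ and $\langle u',w\rangle<-1/k$. Distinct unit vectors satisfy $\langle u,u-u'\rangle>0>\langle u',u-u'\rangle$, so these sets cover the exceptional points. By Lemma 3, no chord of $A_{w,k}$ has direction within $1/k$ of $w$. Hence $A_{w,k}$ lies in the graph of a Lipschitz function over $w^\perp$.

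Next, let $\{z_j\}$ be countable and dense in $M_F$. For a.e. $y$ we have $\langle F(y),z_j-y\rangle\le0$ for all $j$. This forces $F(y)=0$ if $y$ is interior to $M_F$, and the boundary of $M_F$ is null. □

### 3.2 Semiflow of a Descent Field

Inequality (1) says that, of two points, at least one can advance without moving away from the other to first order. We need an integrated form of this observation for a chain of curves.

**Lemma 5** (Coupling of trajectories) *Let $\gamma_i:[0,\ell_i]\to K$, $i=0,\dots,n$, be trajectories of a map $N$ that is quasimonotone on the union of their images. There are continuous nondecreasing functions $\alpha_i:[0,1]\to[0,\ell_i]$ with $\alpha_i(0)=0$ such that $\alpha_j(1)=\ell_j$ for some $j$, and*
$$\|\gamma_i(\alpha_i(t))-\gamma_{i-1}(\alpha_{i-1}(t))\|\le\|\gamma_i(0)-\gamma_{i-1}(0)\|$$
*for all $t$ and all $i\geq1$. In particular, two such trajectories with the same initial point agree on their common interval.*

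*Proof* Fix $\varepsilon\in(0,1)$. Call $[s,s+h]\subset[0,\ell_i]$ a *step* if $0<h\le\varepsilon$, the vector $u=-\gamma_i'(s)$ exists and is a unit vector of $N(\gamma_i(s))$, and
$$\|\gamma_i(s+h')-\gamma_i(s)+h'u\|\le\varepsilon h',\qquad 0\le h'\le h .$$
By Vitali's covering theorem, each $[0,\ell_i]$ splits into finitely many steps and finitely many other intervals, called *gaps*, of total length at most $\varepsilon$.

We advance one curve at a time through its next interval, and stop when some curve is exhausted. If the next interval of some curve is a gap, we advance that curve. Otherwise let $z_i$ be the current points and $u_i$ the vectors of the next steps. We advance the curve with the least index $i$ such that $i=n$ or $\langle u_i,z_{i+1}-z_i\rangle\le0$. If $i>0$, then $\langle u_{i-1},z_i-z_{i-1}\rangle>0$, and (1) gives $\langle u_i,z_{i-1}-z_i\rangle\le0$. Thus, for each neighbour $z=z_{i\pm1}$,
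$$\|z_i-h'u_i-z\|^2\le\|z_i-z\|^2+\varepsilon h'.$$

Consider $q=(d^2+\varepsilon)^{1/2}$, where $d$ is the current distance of the curves $i-1$ and $i$. When one of them advances by $h'$, the value $q$ grows by at most $\frac12\sqrt\varepsilon h'+\varepsilon h'\le2\sqrt\varepsilon h'$ in a step, and by at most $h'$ in a gap. Therefore $d$ never exceeds its initial value by more than $\sqrt\varepsilon+2\varepsilon+2\sqrt\varepsilon(\ell_{i-1}+\ell_i)$.

Parametrize the procedure by the total length travelled, and keep all curves fixed after it stops. We get $1$-Lipschitz functions on $[0,\sum_i\ell_i]$. Letting $\varepsilon\to0$, the Arzelà–Ascoli theorem and a rescaling of time give the functions $\alpha_i$.

Finally, let $n=1$ and $\gamma_0(0)=\gamma_1(0)$. Then $\gamma_0\circ\alpha_0=\gamma_1\circ\alpha_1$, and comparing lengths gives $\alpha_0=\alpha_1$. □

By a *trajectory of $F$* we mean a trajectory of $N_F$ contained in $K\setminus M_F$.

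**Proposition 1** (Existence and uniqueness) *For every $x\in K\setminus M_F$ there is a trajectory $\gamma_x:[0,\ell_x)\to K\setminus M_F$ of $F$, with $0<\ell_x\le\infty$, that starts at $x$ and extends every other trajectory of $F$ starting at $x$. It never recedes from any point of $M_F$. If $\ell_x<\infty$, it converges to a point of $M_F$.*

*Proof* Take $U,e,c$ as in (2), and $\delta>0$ such that $U$ contains the closed ball of radius $\delta$ about $x$. With $h=\delta/n$, let $x_0=x$ and let $x_{k+1}$ be the projection of $x_k-hF(x_k)$ onto $K$, for $k<n$. Then $\|x_{k+1}-x_k\|\le h$ and
$$\frac{x_k-x_{k+1}}h=F(x_k)+\nu_k,\qquad \nu_k\in(K-x_{k+1})^\circ\subset N_F(x_{k+1}),\quad\|\nu_k\|\le1 .$$
Also $\langle F(x_k)+\nu_k,e\rangle\ge c$. Along a subsequence of $n\to\infty$, the piecewise affine interpolants converge uniformly on $[0,\delta]$ to a curve $\xi$, and the step functions with values $F(x_k)$ and $\nu_k$ converge weakly in $L^2$. Since $N_F$ has closed graph and convex values, both weak limits lie in $N_F(\xi(t))$ for a.e. $t$, by the convergence theorem for differential inclusions [1, Section 1.4]. Thus $-\xi'\in N_F(\xi)$ and $c\le\|\xi'\|\le1$ a.e. Parametrization by arc length gives a trajectory.

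Uniqueness follows from Lemmas 3 and 5, so there is a maximal trajectory $\gamma_x$. If $\ell_x<\infty$, it has a limit, which lies in $M_F$ by local existence. Finally, for $z\in M_F$ the derivative of $\frac12\|\gamma_x-z\|^2$ is $\langle-\gamma_x',z-\gamma_x\rangle$, and this is nonpositive by (4). □

Extend $\gamma_x$ by its limit when $\ell_x<\infty$, and take the constant curve when $x\in M_F$. The resulting curves $\Gamma_x:[0,\infty)\to K$ are the orbits of a semiflow with rest set $M_F$, the *semiflow of $F$*.

**Theorem 1** (Semiflow of a descent field) *The semiflow of any descent field $F$ on $K$ is path-nonexpansive.*

*Proof* Fix $\varepsilon>0$. Given $x,y\in K$, put $d=\|x-y\|$. We claim that $\Gamma_x$ and $\Gamma_y$ can be advanced continuously, at mutual distance at most $d$, to points $x',y'$ such that

(a) both parameters have grown by at least $1$, or

(b) $\|x'-z\|+\|y'-z\|\le d+2\varepsilon$ for some $z\in M_F$.

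In case (a) we apply the claim again. In case (b) neither curve ever recedes from $z$, so any further advance keeps their distance at most $d+2\varepsilon$. Hence the claim implies the theorem.

The set $Q=\{z\in K:\|z-x\|\le2d+1,\ \operatorname{dist}(M_F,z)\ge\varepsilon\}$ is compact. Cover it by finitely many neighbourhoods as in (2) and use a Lebesgue number. We obtain $\rho\in(0,1)$ and $C>0$ such that each trajectory in $Q$ of diameter at most $3\rho$ has length at most $C\rho$. Divide $[x,y]$ into equal parts of length at most $\rho$ by points $x=z_0,\dots,z_n=y$. If $\operatorname{dist}(M_F,z_i)\le\varepsilon$ for some $i$, then (b) holds without any motion.

Otherwise put $L=2(C+1)^n$. Stop $\gamma_{z_i}$ at parameter $L$, or earlier if its distance to $M_F$ reaches $\varepsilon$. Apply Lemma 5 to these curves and write $s_i=\alpha_i(1)$. The sum of the distances between neighbours never exceeds $d$. So (b) holds if the exhausted curve, with index $j$, ends at distance $\varepsilon$ from $M_F$, while (a) holds if $s_0,s_n\ge1$.

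It remains to exclude the case $s_j=L$ and $\min\{s_0,s_n\}<1$. Here one end of the chain stays within distance $1$ of its initial point, so all the curves stay in $Q$. Let $i,i'$ be neighbours. Split $[0,1]$ into at most $s_i/\rho+1$ intervals on each of which $\alpha_i$ grows by at most $\rho$. On each of them the curve $i'$ has diameter at most $3\rho$. Thus $s_{i'}\le C(s_i+1)$, and so $s_{i'}+1\le(C+1)(s_i+1)$. Starting from an end with parameter less than $1$, we get $s_j+1\le L$, a contradiction. □

## 4 Generator of a Path-Nonexpansive Semiflow

We now reverse the point of view. Only the semiflow is given, and both the operator and the regularity of the orbits have to be found.

### 4.1 Limiting Normal Operator

**Definition 3** (Limiting normal operator of a semiflow) Let $\varphi$ be a semiflow on $K$. For $x\in K$, let $R(x)$ be the set of points $y\in K$ every neighbourhood of which contains an arc receding from $x$. The *limiting sublevel set* and the *limiting normal operator* of $\varphi$ are
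$$S_\varphi^l(x)\equiv R(x)\cup Z,\qquad N_\varphi^l(x)\equiv(S_\varphi^l(x)-x)^\circ .$$

Note that $R(x)$ is closed and that no derivative enters this definition. Our main result reads as follows.

**Theorem 2** (Existence of the generator) *Let $\varphi$ be a path-nonexpansive semiflow on a closed convex set $K\subset\mathbb R^m$. Then*

(i) *every orbit is rectifiable on a right neighbourhood of each instant, and on a full neighbourhood of each instant with at most $\dim K$ exceptions;*

(ii) *$N_\varphi^l$ is outer semicontinuous and quasimonotone, and if adding a pair $(x,u)$ with $x\in K\setminus Z$ to its graph preserves quasimonotonicity, then $u\in N_\varphi^l(x)$;*

(iii) *a curve $\gamma:[0,\ell]\to K\setminus Z$ is a trajectory of $N_\varphi^l$ if and only if it is the arc-length parametrization of an arc of $\varphi$;*

(iv) *a path-nonexpansive semiflow $\psi$ on $K$ satisfies $N_\psi^l=N_\varphi^l$ if and only if it is equivalent to $\varphi$;*

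(v) *the direction $\lim_{t\searrow0}(\varphi_tx-x)/\|\varphi_tx-x\|$ exists at all $x\in K\setminus Z$ outside countably many Lipschitz hypersurfaces of the affine hull of $K$.*

The proof goes through a necessary and sufficient condition, which is recursive in the dimension.

**Theorem 3** (Characterization of path-nonexpansive semiflows) *Let $\dim K\ge1$. A semiflow $\varphi$ on $K$ is path-nonexpansive if and only if there is a descent field $F$ on $K$ such that*

(a) *$M_F$ is invariant and, for $x\notin M_F$, the part of the orbit of $x$ outside $M_F$ is an increasing reparametrization of the whole trajectory $\gamma_x$;*

(b) *either $M_F=Z$, or else $\dim M_F<\dim K$, the restriction of $\varphi$ to $M_F$ is path-nonexpansive, and every orbit enters $M_F$ or converges to a rest point.*

*The field $F$ is unique up to a null set.*

### 4.2 Rectifiability of Orbits

In this subsection $\varphi$ is path-nonexpansive. The first lemma supplies the Lyapunov functions on which the argument rests.

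**Lemma 6** (Distance to an arc) *Let $B=\{\varphi_ty:0\le t\le b\}$ and let*
$$U_B\equiv\{z\in K:\operatorname{dist}(B,z)<\|z-\varphi_by\|\}.$$
*Then $\operatorname{dist}(B,\cdot)$ is nonincreasing along every arc contained in $U_B$.*

*Proof* Let $z\in U_B$, and let $p=\varphi_ay$ with $a<b$ be a nearest point of $B$ to $z$. There are $\delta,\kappa>0$ such that
$$\|\varphi_sz-\varphi_by\|>\operatorname{dist}(B,z)+\kappa,\qquad0\le s\le\delta .$$
For $\varepsilon\in(0,\kappa)$ choose time changes with $\|\varphi_{\alpha(t)}z-\varphi_{\beta(t)}p\|\le\operatorname{dist}(B,z)+\varepsilon$ for all $t$. As long as $\alpha(t)\le\delta$, the function $\beta$ cannot reach the value $b-a$, and hence $\varphi_{\beta(t)}p\in B$. Letting $\varepsilon\to0$, we obtain $\operatorname{dist}(B,\varphi_sz)\le\operatorname{dist}(B,z)$ for $s\le\delta$. A continuous function having this property to the right of each point of an interval is nonincreasing. □

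**Lemma 7** (Directions of short chords) *Let $x\in K$, $y\in R(x)$ and $\eta>0$. There is a neighbourhood $U$ of $x$ such that every arc in $U$, with initial point $z$ and final point $z'$, satisfies*
$$\langle z'-z,y-x\rangle\ge-\eta\|z'-z\| .$$

*Proof* Choose an arc $B$ that recedes from $x$ and lies within distance $\eta/2$ of $y$. Then $x\in U_B$. Let $U$ be a ball about $x$ of radius at most $\eta/2$ with $U\cap K\subset U_B$. If $p$ is a nearest point of $B$ to $z'$, Lemma 6 gives $\|z'-p\|\le\operatorname{dist}(B,z)\le\|z-p\|$. Squaring yields $\langle z'-z,p-z\rangle\ge0$. It remains to note that $\|(p-z)-(y-x)\|\le\eta$. □

If $x\notin Z$, then $\varphi_tx\ne x$ for some arbitrarily small $t>0$. Let $F(x)$ be any cluster point of
$$\frac{x-\varphi_tx}{\|x-\varphi_tx\|}$$
as $t\searrow0$ through such values, and put $F=0$ on $Z$. We call $F$ a *tangent field* of $\varphi$. Its restriction to an invariant closed convex set is parallel to that set and is a tangent field of the restricted semiflow.

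**Lemma 8** *Any tangent field $F$ of $\varphi$ is a descent field, and*
$$S_F^<(x)\subset R(x),\qquad F(x)\in N_\varphi^l(x),\qquad\forall x\in K. \tag{5}$$
*The arc-length parametrization $\gamma$ of any rectifiable arc in $K\setminus Z$ satisfies $\gamma'=-F(\gamma)$ a.e.*

*Proof* Let $y\in S_F^<(x)$. For suitable $t_k\searrow0$ we have $\varphi_{t_k}y=y-h_ku_k$ with $h_k>0$ and unit vectors $u_k\to F(y)$. For large $k$,
$$\|\varphi_{t_k}y-x\|^2=\|y-x\|^2+2h_k\langle u_k,x-y\rangle+h_k^2>\|y-x\|^2,$$
so $y\in R(x)$. If $z\in Z$, then $R(z)=\emptyset$ by Lemma 1. Thus $z$ is a Minty point of $F$, that is, $\langle F(x),z-x\rangle\le0$ for all $x$. For $y\in R(x)$, Lemma 7 gives $\langle F(x),y-x\rangle\le\eta$ for every $\eta>0$. This proves (5), and the two relations in (5) together imply quasimonotonicity.

Along a rectifiable arc in $K\setminus Z$, length is a continuous strictly increasing function of time. At an interior parameter where $\gamma'(s)$ exists and has norm one, the only cluster point available for $F(\gamma(s))$ is $-\gamma'(s)$. □

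Next we combine Lemma 7 for several points $y$. The resulting cone condition resembles the one used for self-expanding paths in [13, Theorem 4.10].

**Lemma 9** (Rectifiability) *Let $\dim K\ge1$ and let $F$ be a tangent field of $\varphi$. Every arc in $K\setminus M_F$ is rectifiable, and its arc-length parametrization is a trajectory of $F$.*

*Proof* We may assume $\dim K=m$. Let $x\notin M_F$. By (5), the set $R(x)$ is non-null. So it contains points $y_1,\dots,y_m$ for which the vectors $a_i=y_i-x$ form a basis. Choose $\kappa>0$ such that $\max_i|\langle w,a_i\rangle|\ge\kappa\|w\|$ for all $w$. Apply Lemma 7 to each $y_i$ with $\eta=\kappa/(2m)$, and let $U$ be a ball about $x$ contained in all the resulting neighbourhoods.

If $w=z'-z$ is the chord of an arc in $U$, all the numbers $\langle w,a_i\rangle$ are at least $-\eta\|w\|$. Hence one of them is at least $\kappa\|w\|$, and
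$$\langle w,a_1+\dots+a_m\rangle\ge\tfrac\kappa2\|w\| .$$
Summing over a partition, we see that every arc in $U$ has length at most $2\kappa^{-1}\|a_1+\dots+a_m\|\operatorname{diam}U$. By compactness, every arc in $K\setminus M_F$ is rectifiable. The last claim follows from Lemma 8 and Lemma 2 (ii), since $Z\subset M_F$. □

### 4.3 Characterization and Classification

*Proof of Theorem 3* Let $\varphi$ be path-nonexpansive, let $F$ be a tangent field, and write $M=M_F$. By Lemma 9 and Proposition 1, arcs in $K\setminus M$ never recede from points of $M$.

Suppose that $x\in M$ and $\varphi_tx\notin M$. Let $t_0$ be the last instant before $t$ with $z=\varphi_{t_0}x\in M$. Then $\|\varphi_tx-z\|\le\|\varphi_sx-z\|$ for $s\in(t_0,t]$, and $s\searrow t_0$ gives a contradiction. Thus $M$ is invariant.

For $x\notin M$, let $T\in(0,\infty]$ be the time of entry into $M$. On $[0,T)$ the orbit runs through $\gamma_x|_{[0,\ell)}$ for some $\ell\le\ell_x$. If $\ell<\ell_x$, it tends to $\gamma_x(\ell)\notin M$ as $t\nearrow T$. This contradicts the definition of $T$ when $T<\infty$, and Lemma 1 (ii) when $T=\infty$. So (a) holds.

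To prove (b), assume that there is $z\in M\setminus Z$. If $\dim M=\dim K$, then $Z$ is dense in $M$ by Lemma 4, which is impossible as $Z$ is closed. Hence $\dim M<\dim K$. The restriction of $\varphi$ to $M$ is clearly path-nonexpansive.

Suppose that some orbit neither enters $M$ nor converges to a rest point. It never recedes from any point of $M$, so it is bounded. Its set $\Lambda$ of cluster points is compact and invariant, and has at least two elements by Lemma 1 (ii). The points equidistant from all elements of $\Lambda$ form an affine subspace $E$, with $M\subset E$ and $E\cap\Lambda=\emptyset$. Let $d$ be the common distance from $z$ to the points of $\Lambda$. For $\tau\in(0,1)$, the set $\Lambda_\tau=z+\tau(\Lambda-z)$ lies in $K$ and misses $E$. Take $p\in\Lambda_\tau$. Up to and including a possible time of entry into $M$, we have
$$\|\varphi_tp-z\|\le\tau d,\qquad\operatorname{dist}(\Lambda,\varphi_tp)\le(1-\tau)d,$$
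the second inequality being due to Lemma 1 (i). The equality case of the triangle inequality forces $\varphi_tp\in\Lambda_\tau$. So the orbit of $p$ never enters $M$ and stays within $\tau d$ of $z$. By path-nonexpansiveness, the orbit of $z$ stays within $2\tau d$ of $z$. Letting $\tau\to0$ gives $z\in Z$, a contradiction. This proves (b).

Conversely, assume (a) and (b), and again write $M=M_F$. By (a) we have $Z\subset M$. If $M=Z$, the orbit of each $x$ is equivalent to $\Gamma_x$, and Theorem 1 applies. Otherwise each $\Gamma_x$ converges to a point $\pi(x)\in M$. The orbit of $x$ is then equivalent to the curve $\Gamma_x$, completed by $\pi(x)$ and followed by the orbit of $\pi(x)$. For two points $x,y$, the first parts are at Fréchet distance at most $\|x-y\|$ by Theorem 1. In particular $\|\pi(x)-\pi(y)\|\le\|x-y\|$, so the second parts obey the same bound. Thus $\varphi$ is path-nonexpansive.

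Finally, let $F$ satisfy (a) and (b), and let $G$ be a tangent field. If $x\notin M_F$ and $N_F(x)=\mathbb R_+F(x)$, outer semicontinuity of $N_F$ gives
$$\lim_{s\searrow0}\frac{x-\gamma_x(s)}s=F(x), \tag{6}$$
and so $G(x)=F(x)$. By Lemma 4, this covers almost all of $K\setminus M_F$. If $M_F$ is non-null, then $M_F=Z$ by (b), and both fields vanish a.e. on it. Hence $F=G$ a.e. □

*Proof of Theorem 2* Fix a tangent field $F$ and put $K_0=K$. Suppose that $K_i$ is a closed convex invariant set strictly containing $Z$. Then $\dim K_i\ge1$, and we set $F_i=F|_{K_i}$ and $K_{i+1}=M_{F_i}$. By Theorem 3, the set $K_{i+1}$ is invariant, and it equals $Z$ or has smaller dimension than $K_i$. We arrive at
$$K=K_0\supset K_1\supset\dots\supset K_r=Z,\qquad r\le\dim K. \tag{7}$$
Let $P_i$ be the orthogonal projection onto the direction space of $K_i$. By (5) and the closedness of $R(x)$ we have $S_{F_i}(x)\subset R(x)$. Therefore
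$$P_i\big((R(x)-x)^\circ\big)\subset N_{F_i}(x),\qquad\forall x\in K_i,\ i<r. \tag{8}$$

(i) The instants at which an orbit lies in $K_i\setminus K_{i+1}$ form a possibly empty interval of the form $[t_i,t_{i+1})$. By Lemma 9, the orbit is rectifiable on its compact subintervals. In $Z$ the orbit is constant. Only the times of entry into $K_1,\dots,K_r$ can thus be exceptional.

We note a consequence. By continuity, an arc receding from $x$ has a subarc that recedes from $x$ and lies in a single set $K_i\setminus K_{i+1}$. Along this subarc, the derivative of $\frac12\|\gamma-x\|^2$ equals $\langle F(\gamma),x-\gamma\rangle$ a.e., so the subarc meets $S_F^<(x)$. Together with (5), this shows
$$R(x)=\overline{S_F^<(x)}. \tag{9}$$

(ii) If an open set meets $R(x)$, it contains an arc receding from $x$. This arc also recedes from every $x'$ near $x$. Bisecting it repeatedly, and keeping a half that recedes from $x'$, we find a point of $R(x')$ on it. Hence $S_\varphi^l$ is inner semicontinuous and $N_\varphi^l$ is outer semicontinuous.

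Let $u\in N_\varphi^l(x)$ and $v\in N_\varphi^l(y)$. If $x,y\in Z$, then (1) follows from $Z\subset S_\varphi^l(x)$. Otherwise let $i<r$ be the largest index with $x,y\in K_i$. Then (1) follows from (8) and Lemma 3 applied to $F_i$.

Now let $(x,u)$ be as in (ii), with $x\in K_i\setminus K_{i+1}$. Testing it against the pairs $(y,F(y))$ gives $\langle u,y-x\rangle\le0$ for $y\in S_F^<(x)$, and hence for $y\in R(x)$ by (9). By (8) and (4), the same inequality holds for $y\in K_{i+1}\supset Z$. Thus $u\in N_\varphi^l(x)$.

(iii) One implication is contained in Lemma 8. For the other, let $\gamma$ be a trajectory in $K\setminus Z$. Consider the set of those $s$ for which $\gamma|_{[0,s]}$ parametrizes an initial arc of the orbit of $\gamma(0)$. It is an interval containing $0$, and we denote its supremum by $s^*$. The corresponding times stay bounded as $s\nearrow s^*$, since otherwise the orbit would converge to $\gamma(s^*)\notin Z$. So $s^*$ belongs to the set. By (i), the orbit of $\gamma(s^*)$ begins with a rectifiable arc of positive length in $K\setminus Z$. If $s^*<\ell$, then $\gamma$ follows this arc by (ii) and Lemma 5, a contradiction. Hence $s^*=\ell$.

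(iv) If $\psi$ is equivalent to $\varphi$, each arc of one semiflow is uniformly approximated, after time changes, by arcs of the other with the same initial point. So they have the same sets $Z$ and $R(x)$, and the same operator.

Conversely, let $N_\psi^l=N_\varphi^l$. Each rest point of $\varphi$ is a Minty point of $N_\varphi^l$ by definition. If $x\notin Z$, then $x\in R(x)$, so $S_F^<(x)\neq\emptyset$ by (9), and $x$ is not a Minty point. Thus the two semiflows have the same rest set.

Let $G$ be a tangent field of $\psi$. Suppose that the chains (7) of $\varphi$ and $\psi$ agree up to $K_i\ne Z$, and put $G_i=G|_{K_i}$. By (5) and (8), we have $G_i(x)\in N_{F_i}(x)$ for $x\in K_i$. Lemma 4 gives $G_i=F_i$ a.e. on $K_i\setminus M_{F_i}$, and by symmetry a.e. on $K_i\setminus M_{G_i}$. On the rest of $K_i$ both fields vanish a.e. So $F_i$ and $G_i$ have the same essential Minty set and the same trajectories, and by induction the chains coincide. The description of the orbits in the proof of Theorem 3 now gives equivalence on $K_r,K_{r-1},\dots,K_0$ in turn.

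(v) On $K\setminus K_1$ this follows from Lemma 4 and (6). The set $K_1\setminus Z$ is empty or lies in a hyperplane of the affine hull of $K$. □

The conditions found so far are the only restrictions on the fields $F_i$.

**Corollary 1** (Classification) *Equivalence classes of path-nonexpansive semiflows on $K$ correspond one-to-one to finite sequences $(F_0,\dots,F_{r-1})$, $0\le r\le\dim K$, with the following properties, where $K_0=K$ and $K_{i+1}=M_{F_i}$:*

(i) *$F_i$ is an a.e. class of descent fields on $K_i$, not a.e. zero;*

(ii) *for $i<r-1$, we have $\dim K_{i+1}<\dim K_i$, and every maximal trajectory of $F_i$ converges to a point of $K_{i+1}$.*

*Proof* The fields associated with (7) have these properties by Theorem 3. By the proof of Theorem 2 (iv), they depend only on the equivalence class and determine it. It remains to realize a given sequence. The empty one corresponds to the identity. Otherwise we begin with the semiflow of $F_{r-1}$ and extend it step by step.

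So let $\chi$ be the semiflow already constructed on $K_{i+1}$. For $x\in K_i\setminus K_{i+1}$, let $\pi(x)\in K_{i+1}$ be the limit of the trajectory $\gamma_x$ of $F_i$, and let $C_x$ be the compact set formed by $\gamma_x$ and $\pi(x)$. Since $\gamma_x$ may have infinite length, we measure time by
$$W(x)\equiv\int_{\mathbb R^m}\big(\|p-\pi(x)\|-\operatorname{dist}(C_x,p)\big)e^{-\|p\|^2}\,dp .$$
The curve $\gamma_x$ is injective, for otherwise it would be eventually periodic by uniqueness. Hence $C_{\gamma_x(s)}$ shrinks strictly, and continuously in the Hausdorff distance, to $\{\pi(x)\}$. It follows that $W\circ\gamma_x$ is continuous and decreases strictly to zero.

For $t<W(x)$, let $\varphi_tx$ be the point of $\gamma_x$ at which $W$ equals $W(x)-t$. For $t\ge W(x)$, let $\varphi_tx=\chi_{t-W(x)}\pi(x)$. With $\varphi=\chi$ on $K_{i+1}$, this is a semiflow on $K_i$ satisfying (a) and (b) of Theorem 3 for $F_i$. It is therefore path-nonexpansive, and $F_i$ is its field. □

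## 5 Relationship with Quasiconvex Functions and Contraction Semigroups

We first justify the terminology of Definition 3. For a lower semicontinuous quasiconvex function $f$, the limiting sublevel set $S_f^l(x)$ equals $\{y:f(y)\le f(x)\}$ if $x$ is a local minimizer, and the closure of $\{y:f(y)<f(x)\}$ otherwise [3, Theorem 1]. The operator $N_f^l(x)=(S_f^l(x)-x)^\circ$ is quasimonotone and outer semicontinuous [3, Theorem 3].

**Theorem 4** (Limiting normal operator as a generator) *Let $f:\mathbb R^m\to\mathbb R$ be a continuous quasiconvex function whose local minimizers are global. Then $N_f^l=N_\varphi^l$ for a path-nonexpansive semiflow $\varphi$ on $\mathbb R^m$, which is unique up to equivalence.*

*Proof* Put $F=0$ on $\operatorname{argmin}f$. At any other point $x$, choose a unit vector $F(x)\in N_f^l(x)$. One exists because $x$ can be separated from the open convex set $\{y:f(y)<f(x)\}$. Then $F$ is a descent field.

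Let $x\notin\operatorname{argmin}f$. If $f(y)\ge f(x)$, then $x\in S_f^l(x)\subset S_f^l(y)$, so $y\notin S_F^<(x)$. Hence $S_F(x)\subset S_f^l(x)$ and $N_f^l(x)\subset N_F(x)$.

Conversely, let $f(w)<f(x)$, and take $y$ strictly between $w$ and $x$ with $f(y)>f(w)$. As $w$ is interior to $S_f^l(y)$, every unit vector $v\in N_f^l(y)$ satisfies $\langle v,w-y\rangle<0$, that is, $\langle v,x-y\rangle>0$. By outer semicontinuity, $S_F^<(x)$ contains a neighbourhood of $y$. So $x\notin M_F$, and $\langle u,w-x\rangle\le0$ for all $u\in N_F(x)$. We have shown that $M_F=\operatorname{argmin}f$ and that $N_F=N_f^l$ outside this set.

Let $\varphi$ be the semiflow of $F$. Its tangent fields agree with $F$ a.e. by Theorem 3, so $N_\varphi^l\subset N_F$ by (8). Outside $M_F=Z$, equality follows from Lemma 3 and the maximality in Theorem 2 (ii). For $z\in Z$, both $N_\varphi^l(z)$ and $N_f^l(z)$ equal $(Z-z)^\circ$. Uniqueness is due to Theorem 2 (iv). □

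*Remark 1* Theorem 2 contains the differentiability statement of Kōmura's theorem in $\mathbb R^m$. Indeed, if every map $\varphi_t$ is nonexpansive, then $\varphi$ is path-nonexpansive. Each orbit therefore has bounded variation near $0$, and is differentiable at some arbitrarily small instants $t_0>0$. The inequality $\|\varphi_{t+h}x-\varphi_tx\|\le\|\varphi_{t_0+h}x-\varphi_{t_0}x\|$ for $t\ge t_0$ makes it Lipschitz on $[t_0,\infty)$. In particular, all arcs of a contraction semigroup in $\mathbb R^m$ have finite length.

We close with two examples. The first shows that the exceptional instants in Theorem 2 (i) and the second alternative in Theorem 3 (b) do occur.

*Example 1* On $\mathbb R^3$, with $\varrho=(x_1^2+x_2^2)^{1/2}$, consider the monotone map
$$A(x)=(-x_2,x_1,0)+\varrho\,(x_1,x_2,0).$$
Its normalization $F_0$ is a descent field whose essential Minty set is the vertical axis. Solutions of $\dot x=-A(x)$ turn about this axis with unit angular speed and satisfy $\dot\varrho=-\varrho^2$. So the trajectories of $F_0$ have infinite length and converge to points of the axis. Let $F_1=(0,0,1)$ on the axis. Corollary 1 provides a path-nonexpansive semiflow in which every point off the axis completes an infinitely long spiral in finite time and then moves along the axis. By Remark 1, it is not equivalent to any contraction semigroup.

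The second example shows that, in contrast with Kōmura's theorem, finite dimension cannot be dispensed with.

*Example 2* In $L^2(0,1)$, let $\Pi_s$ be multiplication by the indicator function of $(s,1)$. Put $\varphi_tx=\Pi_sx$, where $s\in[0,1]$ is chosen so that $\|\Pi_sx\|^2=\max\{\|x\|^2-t,0\}$. All such $s$ give the same value, and $\varphi$ is a semiflow. The curve $s\mapsto\Pi_sx$ is equivalent to the orbit of $x$, and $\|\Pi_sx-\Pi_sy\|\le\|x-y\|$. Thus $\varphi$ is path-nonexpansive. However,
$$\|\varphi_tx-\varphi_{t'}x\|=|t-t'|^{1/2},\qquad 0\le t,t'\le\|x\|^2,$$
so the orbits are pieces of the classical Wiener spiral, and no nonconstant arc is rectifiable.
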